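# Three Regimes of Collective Blindness: A Scaling Law for Weighted Ensembles of Bounded ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted deep ensembles are used to compensate for networks that are too small to represent the target. Oracle guarantees compare the learned weights with the best weights, but do not say how good the best ensemble is. We answer this question for the worst-case $L^2$ error over the $\beta$-Hölder ball on $[0,1]^d$. Consider convex combinations of $M$ ReLU networks of width $W$ and depth $L$, each within a fixed uniform distance of the target. For $\beta\notin\{d/2,(d+1)/2\}$, the optimal error is $(MW^2L^2)^{-\beta/d}+(MW^L)^{-2}$ plus a floor that no number of members removes. This holds uniformly in $M$, up to a factor $1+o(1)$ in the exponent as $W,L\to\infty$. The floor is $(W^2L^2)^{-\beta/(d-2\beta)}$ below smoothness $d/2$, is $W^{-L\beta/(d+1-2\beta)}$ between $d/2$ and $(d+1)/2$, and is zero above $(d+1)/2$. With bounded members, no finite pool of architectures built from arithmetic, comparisons, exponentials and logarithms lowers the last threshold. For bounded responses, uniform design and $W,L\ge C\log n$, we also find the minimax rate of bounded ensembles up to logarithms. If every member must fit the training data at least as well as the zero predictor, this rate falls back to that of a single network.

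## 1 Introduction

A network of limited width and depth is misspecified for most targets, and a common response is to combine many such networks. *Weighted Deep Ensemble Under Misspecification* (Anonymous, n.d.; henceforth WDE) observes that the members can share their errors, which it calls "collective blindness". Its remedy is to fit bounded networks of different architectures separately and to choose simplex weights on validation data. Its optimality theorem says that these weights are asymptotically as good as the oracle weights.

That guarantee leaves the oracle error undetermined. To know whether small networks can jointly replace a large one, we need the error of the best ensemble as a function of the number, size and accuracy of its members. Results for a single wide network do not provide it. A wide network may add its parts with arbitrarily large coefficients, whereas an ensemble averages members that are each bounded.

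We determine this error for Hölder targets under the uniform design. Our contributions are as follows.

(1) We prove a scaling law for ensembles of every size, with sharp exponents as $W,L\to\infty$, for $\beta\notin\{d/2,(d+1)/2\}$ (Theorem 1). Collective blindness has three regimes: it is polynomial in the member size, exponentially small in the depth, or absent. Under a mild size condition we also find, up to logarithms, how much individual accuracy the members must give up (Theorem 2).

(2) We show that the threshold $(d+1)/2$ is not specific to ReLU networks (Theorem 4). Below it, a generic Hölder function stays at positive distance from the bounded ensembles of every finite pool of standard architectures, including CNNs, RNNs and Transformers. Above it, one fixed ReLU architecture suffices.

(3) For bounded responses and $W,L\ge C\log n$, we find the minimax rates of bounded ensembles up to logarithms (Theorem 5). Separately fitted members need $W^2L^2\approx n^{d/(d+2\beta)}$ to reach the optimal nonparametric rate, just as one network does. Jointly fitted members need only $W^2L^2\approx n^{(d-2\beta)_+/(d+2\beta)}$.

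## 2 RELATED WORK

**Approximation by one network.** The rate for a single ReLU network is $(W^2L^2)^{-\beta/d}$ up to logarithms (Yarotsky, 2018; Lu et al., 2021; Yang, 2024), and Nagler (2026) sharpens the logarithm. Lower bounds come from VC dimension (Maiorov & Ratsaby, 1999; Bartlett et al., 2019) and from counting linear pieces (Telgarsky, 2016; Safran & Shamir, 2017). We use both arguments, as well as the digit extraction technique of this literature.

**Convex hulls.** Maurey's sampling argument and its refinements bound the error of sparse convex combinations (Barron, 1993; Makovoz, 1996; Siegel & Xu, 2024). Convex hulls of single neurons have been compared with smoothness classes by Bach (2017) and Mao et al. (2024), and $(d+1)/2$ is the known critical smoothness for single threshold units. Jiao et al. (2023) obtain the denominator $d-2\beta$ in a lower bound for norm-constrained deep networks, without a matching upper bound. We treat hulls of whole deep networks and match the dependence on width, depth and ensemble size. Our decomposition into ridge functions is in the tradition of Petrushev (1998) and Candès (1999), with directions chosen as in linograms (Edholm & Herman, 1987). Our pairing of nearby points comes from geometric discrepancy (Matoušek, 1999).

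**Ensemble learning.** Aggregation theory bounds the cost of learning the weights (Lecué, 2013; WDE). The ambiguity decomposition relates ensemble error to member error and diversity (Krogh & Vedelsby, 1994; Wood et al., 2023), but does not say which values are attainable. Eaton et al. (2026) bound disagreement by viewing an average of networks as a larger network, a step that also appears in our Lemma 1. Lobacheva et al. (2020) study ensemble scaling laws empirically.

## 3 METHODOLOGY

### 3.1 PROBLEM SETUP

Let $Q=[0,1]^d$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $Q$. For $\beta>0$ put $s=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H^\beta$ consists of the functions whose partial derivatives of order at most $s$ are bounded by 1, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant 1.

Let $\mathcal N(W,L)$ be the class of ReLU networks with $L\ge2$ hidden layers of $W\ge2$ units and unrestricted parameters. It contains every narrower, shallower or sparser architecture, so members drawn from it may be heterogeneous. An *ensemble* is a finite sum $F=\sum_mw_mg_m$ with $w_m\ge0$ and $\sum_mw_m=1$.

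**Definition 1** (Ensemble error). *For $\delta>0$, let*

$$\mathcal E_\delta(M,W,L)=\sup_{f\in\mathcal H^\beta}\ \inf\Big\|f-\sum_{m=1}^Mw_mg_m\Big\|,$$

*where the infimum is over ensembles with $g_m\in\mathcal N(W,L)$ and $\|g_m-f\|_\infty\le\delta$. The value $M=\infty$ allows any finite number of members.*

A fixed $\delta$ corresponds to the boundedness assumption in Condition 1 of WDE. The quantity $\mathcal E_\delta(\infty,W,L)$ measures collective blindness: it is the error that survives every choice of members and weights. We write

$$V=W^2L^2,\qquad \lambda=\log(MWL).$$

The constants $c,C>0$ may change between occurrences. They depend on $\beta$ and $d$, and also on $\delta$ when $\delta$ is said to be fixed.

### 3.2 THE SCALING LAW

**Theorem 1.** *Fix $\delta>0$ and $\beta\notin\{d/2,(d+1)/2\}$. Let*

$$\Lambda=(MW^2L^2)^{-\beta/d}+(MW^L)^{-2}+\begin{cases}(W^2L^2)^{-\beta/(d-2\beta)},&\beta<d/2,\\ W^{-L\beta/(d+1-2\beta)},&d/2<\beta<(d+1)/2,\\ 0,&\beta>(d+1)/2.\end{cases}$$

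*For every $\epsilon\in(0,1)$ there is $W_0$ such that, for all $W,L\ge W_0$ and all $1\le M\le\infty$,*

$$\Lambda^{1+\epsilon}\le\mathcal E_\delta(M,W,L)\le\Lambda^{1-\epsilon}.$$

The first term says that an ensemble initially behaves like one network with $M$ times the capacity. The second is the cost of being piecewise linear, and matters only for $\beta>2d$. The third is the floor.

For rough targets, ensembling improves the exponent from $\beta/d$ to $\beta/(d-2\beta)$, and members beyond $M\approx V^{2\beta/(d-2\beta)}$ improve it no further. In the middle regime, depth is exponentially more valuable to an infinite ensemble than to a single network, whose error is only polynomial in $L$.

### 3.3 NON-ASYMPTOTIC ERROR BOUNDS

Theorem 1 follows from two finite-size results. The first tracks the member accuracy $\delta$ and requires that $M$ is not exponentially large in the depth.

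**Condition 1.** *(i) $W,L\ge C$. (ii) Either $L\ge C\lambda$, or both $W\ge\lambda^C$ and $L\log W\ge C\lambda$. (iii) $\delta\ge C(V/\lambda^2)^{-\beta/d}$, with an additional factor $\lambda$ on the right if $\beta=d/2$.*

**Theorem 2.** *Let $\beta>0$ and $M<\infty$, and put $\Phi(v)=(Mv)^{-\beta/d}+\mathbb 1\{\beta<d/2\}(\delta^2v)^{-\beta/(d-2\beta)}$. If Condition 1 holds with a sufficiently large $C$, then*

$$c\,\Phi(V\lambda)\le\mathcal E_\delta(M,W,L)\le C\,\Phi(V/\lambda^2).$$

*The lower bound remains true if the members are only required to satisfy $\sum_mw_m\|g_m-f\|^2\le\delta^2$.*

This gives the worst-case trade-off between accuracy and diversity, up to logarithms. For $\beta<d/2$, beating the single-network error $V^{-\beta/d}$ by a factor $G$ requires members that are worse than it by a factor $G^{(d-2\beta)/(2\beta)}$. For $\beta\ge d/2$, members at the single-network error already suffice.

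The second result covers arbitrarily large ensembles.

**Theorem 3.** *Fix $\delta>0$. Let $W,L\ge C$ and $M<\infty$, and put $P_+=(W+1)^L$ and $P_-=(cW)^{L-3}$.*

*(i) For every $\beta>0$,*

$$\mathcal E_\delta(M,W,L)\ge c\Big[(MV\lambda)^{-\beta/d}+(MP_+)^{-2}+\mathbb 1\{\beta<\tfrac{d+1}2\}(V^2P_+)^{-\beta/(d+1-2\beta)}\Big].$$

*(ii) If $\beta>d/2$ and $\beta\ne(d+1)/2$, then*

$$\mathcal E_\delta(M,W,L)\le C\Big[M^{-\beta/d}+(MP_-)^{-2}+\mathbb 1\{\beta<\tfrac{d+1}2\}P_-^{-\beta/(d+1-2\beta)}\Big],$$

*where the second term has an additional factor $\log^{5/2}(2M)$ if $\beta=2d$.*

### 3.4 COLLECTIVE BLINDNESS OF GENERAL ARCHITECTURES

**Definition 2** (Tame architecture). *An architecture is tame if its output is computed from the input and finitely many real parameters by a fixed finite sequence of arithmetic operations, comparisons, exponentials and logarithms.*

**Example.** MLPs, CNNs, RNNs, ResNets and Transformers of fixed size are tame when built from ReLU, sigmoid, tanh, softmax and normalization layers. Periodic activations are excluded.

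**Theorem 4.** *(i) Let $\beta<(d+1)/2$. Every $f$ outside a meagre subset of the $\beta$-Hölder Banach space has the following property. For each finite pool of tame architectures and each $B<\infty$, the function $f$ is at positive $L^2$ distance from the set of all ensembles of members of the pool that are bounded by $B$.*

*(ii) Let $\beta>(d+1)/2$ and $\delta>0$. There are fixed $W,L$ for which $\mathcal E_\delta(M,W,L)$ has order $M^{-\min\{\beta/d,2\}}$, up to powers of $\log M$.*

### 3.5 MINIMAX RATES UNDER STRUCTURAL MISSPECIFICATION

We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $Q$, $|Y|\le1$, and $f_0(x)=\mathbb E(Y\mid X=x)$ belongs to $\mathcal H^\beta$. A fixed subsample of size at least $n/2$ is called the training set.

**Definition 3** (Individually fitted ensemble). *An ensemble estimator uses all the data to choose any finite number of members of $\mathcal N(W,L)$ bounded by 2, together with their weights. It is individually fitted if no member has a larger squared training loss than the zero predictor.*

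This includes separate empirical risk minimization over any bounded subclasses that contain zero, followed by any rule for choosing simplex weights. Validation weighting as in WDE is one such rule.

**Theorem 5.** *Let $n\ge C$ and $W,L\ge C\log n$. Up to powers of $\log n$, the minimax value of $\mathbb E\|\widehat F-f_0\|^2$ has order*

$$n^{-2\beta/(2\beta+d)}+\mathbb 1\{\beta<d/2\}\,V^{-2\beta/(d-2\beta)}$$

*among all ensemble estimators, and order*

$$n^{-2\beta/(2\beta+d)}+V^{-2\beta/d}$$

*among individually fitted ones. Joint least squares attains the first rate, and a single network attains the second.*

**Example.** WDE illustrates structural misspecification with networks of logarithmic width and depth. Take $W=L=\lceil C\log n\rceil$. The worst-case risk of every individually fitted ensemble is then at least an inverse power of $\log n$. A jointly fitted ensemble of the same networks attains $n^{-2\beta/(2\beta+d)}$, up to logarithms, if and only if $\beta\ge d/2$.

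All proofs are in Appendix A.

## 4 CONCLUSION

On Hölder classes, collective blindness has two sources. One is the averaging of bounded members, whose cost changes form at smoothness $d/2$ and disappears above $(d+1)/2$. The other is the requirement that each member fit the data on its own. In the setting of Theorem 5, this requirement removes every polynomial gain over a single network in the worst case, however the weights are chosen.

## A PROOF OF THEOREMS

### A.1 KNOWN RESULTS AND LEMMAS

We use three known results.

**(F1)** (Yang, 2024, Theorem 2.1.) If $W,L\ge C$, every $f\in\mathcal H^\beta$ is within $CV^{-\beta/d}$ of $\mathcal N(W,L)$ in the supremum norm.

**(F2)** (Bartlett et al., 2019.) A ReLU architecture with $S$ parameters and $D$ layers has pseudo-dimension $O(SD\log S)$. Hence the linear combinations of $k$ members of $\mathcal N(W,L)$ have pseudo-dimension at most $CkV\log(kV)$.

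**(F3)** (Györfi et al., 2002, Theorems 9.4 and 11.4, with the tail integrated.) Let $|Y|\le1$, and let $\widehat{\mathcal L}$ be the empirical squared loss on at least $n/2$ and at most $n$ observations. If $\mathcal G$ is bounded by 2 and has pseudo-dimension at most $p$, where $p\ge1$, then

$$\mathbb E\sup_{g\in\mathcal G}\Big\{\|g-f_0\|^2-2\big(\widehat{\mathcal L}(g)-\widehat{\mathcal L}(f_0)\big)\Big\}\le\frac{Cp\log n}{n}.$$

In the next two lemmas, each function class may be replaced by a countable $L^2$-dense subclass, which ensures measurability.

**Lemma 1.** *There are $c_0,c_1>0$ with the following property. For $k\ge1$ let $a_k=c_1(kV\log(kV))^{-\beta/d}$. Some $f\in\mathcal H^\beta$ with $\|f\|_\infty\le a_k$ is at distance at least $c_0a_k$ from every linear combination of $k$ members of $\mathcal N(W,L)$. For this $f$, every ensemble $F$ from $\mathcal N(W,L)$, of any size, satisfies*

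$$\|F-f\|^2+\frac1k\sum_mw_m\|g_m-f\|^2\ge c_0^2a_k^2.\tag{1}$$

*Proof.* Let $p$ be the bound in (F2), and let $N$ be the least integer with $K=N^d\ge Cp$. Take $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]^d$. With independent uniform signs, put

$$f_\sigma(x)=a_k\sum_{i\in\{0,\dots,N-1\}^d}\sigma_i\varphi(Nx-i).$$

This function lies in $\mathcal H^\beta$ if $c_1$ is small.

Fix $u\in[1/4,3/4]^d$. By Sauer's lemma, the linear combinations produce at most $(eK/p)^p$ sign patterns on the points $(i+u)/N$. A given pattern differs from $\sigma$ in fewer than $K/4$ places with probability at most $e^{-K/8}$. For large $C$, all patterns therefore differ in at least $K/4$ places with probability at least $1/2$. Each such place contributes squared error at least $a_k^2$. Integrating over $u$ shows that the expected squared distance from $f_\sigma$ to the linear combinations is at least $2^{-d}a_k^2/8$.

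For (1), draw $k$ members independently with probabilities $w_m$. The expected squared error of their average is at most the left side of (1). ∎

**Lemma 2.** *Let $\beta<(d+1)/2$ and $B,p,P\ge1$. Let $\mathcal G$ be a class of measurable functions $Q\to[-B,B]$. Suppose that the sets $\{g>t\}$, for $g\in\mathcal G$ and $t\in\mathbb R$, have VC dimension at most $p$, and that each meets every line parallel to the first axis in at most $P$ intervals. Then some $f\in\mathcal H^\beta$ satisfies*

$$\operatorname{dist}(f,\operatorname{conv}\mathcal G)\ge c\big(B^2pP\log(2BpP)\big)^{-\beta/(d+1-2\beta)}.$$

*Proof.* Take a nonzero $\varphi\ge0$ in $C_c^\infty((0,1/2)\times(0,1)^{d-1})$. Put $\psi(x)=\varphi(x)-\varphi(x-e_1/2)$ and $h(x)=\sum_i\sigma_i\psi(Nx-i)$. Then $\int h=0$ and $\|h\|=\|\psi\|$. In particular,

$$\langle h,g\rangle=\int_{-B}^B\langle h,\mathbb 1\{g>t\}\rangle\,dt.$$

For a superlevel set $A$,

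$$\langle h,\mathbb 1_A\rangle=N^{-d}\int\varphi(u)\sum_i\sigma_i\Delta_i\,du,\qquad \Delta_i=\mathbb 1_A\Big(\frac{i+u}N\Big)-\mathbb 1_A\Big(\frac{i+u+e_1/2}N\Big).$$

Fix $u$. The pairs of points span disjoint segments on $N^{d-1}$ lines, so at most $2PN^{d-1}$ of the $\Delta_i$ are nonzero. As $A$ varies, at most $(2N^d+1)^p$ vectors $\Delta$ occur. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_\Delta\sum_i\sigma_i\Delta_i\le C\big(pPN^{d-1}\log 2N\big)^{1/2}.$$

Hence, for some $\sigma$ and all $F\in\operatorname{conv}\mathcal G$,

$$\langle h,F\rangle\le CB(pP\log 2N)^{1/2}N^{-(d+1)/2}.$$

The function $f=cN^{-\beta}h$ belongs to $\mathcal H^\beta$, and $\langle h,f\rangle=c\|\psi\|^2N^{-\beta}$. Choose $N=\lceil C'(B^2pP\log(2BpP))^{1/(d+1-2\beta)}\rceil$ with $C'$ large. Then $\langle h,F\rangle\le\langle h,f\rangle/2$, so $\|f-F\|\ge cN^{-\beta}$. ∎

For the upper bounds we first build *gated networks*, whose units may be ReLUs or gates $\mathbb 1\{t\ge0\}$. Two units carry a real number through a layer. Two units also multiply a bit $\theta$ by a bounded number $y$, since for $|y|\le T$,

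$$\theta y=\big(y-T(1-\theta)\big)_+-\big(-y-T(1-\theta)\big)_+.\tag{2}$$

**Lemma 3.** *Let $W,L\ge C$, $\delta\ge CV^{-\beta/d}$ and $f\in\mathcal H^\beta$. Let $G$ be a gated network of width at most $W/4$ and depth at most $L-1$, with $|G-f|\le\delta/2$ almost everywhere. Then $G$ is an $L^2$ limit of networks $g\in\mathcal N(W,L)$ with $\|g-f\|_\infty\le\delta$.*

*Proof.* Replace each gate by $((t+\eta)_+-t_+)/\eta$ to obtain a ReLU network $G^\eta$ of width at most $W/2$. By induction over the layers, $G^\eta(x)=G(x)$ for each fixed $x$ once $\eta$ is small. By (F1), choose $g_0\in\mathcal N(\lfloor W/2\rfloor,L-1)$ uniformly within $\delta/4$ of $f$. One further layer computes $g_0$ plus the truncation of $G^\eta-g_0$ to $[-3\delta/4,3\delta/4]$. This network is everywhere within $\delta$ of $f$, and it converges boundedly to $G$ almost everywhere. ∎

### A.2 PROOF OF THEOREM 2

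**Lower bound.** Put $v=V\lambda$. For $k\le M$ we have $a_k\ge c(kv)^{-\beta/d}$. Lemma 1 with $k=M$ gives, without using Condition 1,

$$\mathcal E_\delta(M,W,L)\ge c(Mv)^{-\beta/d}.\tag{3}$$

For $\beta<d/2$, let $k=\lceil C_1(\delta^2v^{2\beta/d})^{d/(d-2\beta)}\rceil$ with $C_1$ large. Since $\delta^2v^{2\beta/d}\ge1$, we have $(kv)^{-\beta/d}\asymp(\delta^2v)^{-\beta/(d-2\beta)}$. If $k>M$, then (3) already gives the second term of $\Phi(v)$. If $k\le M$, then $\delta^2/k\le c_0^2a_k^2/2$, and (1) gives it.

For fixed $\delta$ and large $V$, the same choice of $k$ with $v=V\log V$ satisfies $\log(kV)\le C\log V$. Thus (1) also gives

$$\mathcal E_\delta(\infty,W,L)\ge c(V\log V)^{-\beta/(d-2\beta)}\qquad(\beta<d/2).\tag{4}$$

**Upper bound.** Each member will consist of a common coarse approximation plus one Walsh function in every coarse cell.

*Step 1: scales.* Let $K=2^{j_0d}$ be the largest such power not exceeding $cV/\lambda^2$. For a large constant $C_2$, let $r\ge0$ be the largest integer with

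$$C_22^{rd}\le M,\qquad C_2K^{-\beta/d}\sum_{i=0}^r2^{i(d/2-\beta)}\le\delta.\tag{5}$$

The second inequality holds at $r=0$ by Condition 1. If the first fails there, then $M<C_2$ and (F1) proves the theorem. Otherwise put $J=j_0+r$.

If the first inequality fails at $r+1$, then $2^{-J\beta}\le C(MK)^{-\beta/d}$. If only the second fails, then $r\le C\lambda$, and Condition 1(iii) forces $\beta<d/2$. In that case $2^{J(d/2-\beta)}\ge c\delta\sqrt K$. In both cases

$$2^{-J\beta}\le C\Phi(V/\lambda^2).$$

It remains to achieve error $C2^{-J\beta}$. If $r=0$, (F1) does so, and we may assume $r\ge1$.

*Step 2: the ideal ensemble.* Work on $[0,1)^d$. On each dyadic cube of side $2^{-j}$, let $\Pi_jf$ be the Taylor polynomial of degree $s$ at the lower corner. Then $\|f-\Pi_jf\|_\infty\le C2^{-j\beta}$.

Let $q\in\{0,\dots,K-1\}$ index the cube of level $j_0$ containing $x$. For $j>j_0$, let $z$ list the binary digits of the coordinates of $x$ in positions $j_0+1,\dots,j$. It takes $n_j=2^{(j-j_0)d}$ values. Let $u_j$ be the coordinatewise fractional part of $2^jx$. By equivalence of norms on polynomials,

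$$\Pi_jf-\Pi_{j-1}f=\sum_{|\alpha|\le s}c_{j,\alpha}(q,z)\,u_j^\alpha,\qquad|c_{j,\alpha}|\le C2^{-j\beta}.$$

For each $q$, expand $c_{j,\alpha}(q,\cdot)$ in the Walsh functions $(-1)^{k\cdot z}$. By Parseval and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $A_j=C2^{-j\beta}\sqrt{n_j}$. Split the coefficients into parts of absolute value at most $A_j/n_j$. At most $2n_j$ parts are needed, so after padding with zeros,

$$c_{j,\alpha}(q,z)=\frac{A_j}{n_j}\sum_{i=1}^{2n_j}t_{j,\alpha,i}(q)\,(-1)^{k_{j,\alpha,i}(q)\cdot z},\qquad|t_{j,\alpha,i}|\le1.$$

Index the members by $m=(j,\alpha,i)$ with $j_0<j\le J$. Put $A=\sum_mA_j/n_j$ and

$$w_m=\frac{A_j}{n_jA},\qquad G_m=\Pi_{j_0}f+A\,t_m(q)(-1)^{k_m(q)\cdot z}u_j^\alpha.$$

Then $\sum_mw_mG_m=\Pi_Jf$. By (5), there are at most $M$ members, $|G_m-f|\le\delta/4$, and $A\le C\sqrt M$.

*Step 3: implementation.* Write $\Pi_{j_0}f=\sum_\alpha t_\alpha(q)u_{j_0}^\alpha$ with $|t_\alpha|\le1$. Round the coefficients $t_\alpha,t_m$ and truncate the coordinates of $u_{j_0},u_j$ to $\lceil C\lambda\rceil$ binary digits. Since $2^{Jd}\le MV$, the resulting function $\widetilde G_m$ is within $2^{-J\beta}\le\delta/4$ of $G_m$. It depends on $O(\lambda)$ digits of $x$ and on $O(\lambda)$ bits that are functions of $q$.

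Any bit $\theta(q)$ is computed by a gated network of width $W'$ and depth $L'+1$, provided $W',L'\ge C$ and $K\le c(W'L')^2$. Indeed, apply (F1) with $d=\beta=1$ to the piecewise linear function through the points $(q/K,\theta(q)/K)$, and threshold at $1/(2K)$. Call this a lookup.

Suppose that $L\ge C\lambda$. We work sequentially with a bounded number of real registers. Extracting one digit, updating a parity, and applying (2) each take bounded width and depth. We first compute $q$, and then accumulate the parity of $k_m(q)\cdot z$ one digit at a time. Each of the boundedly many products is formed by shift-and-add. This uses $O(\lambda)$ elementary steps and $O(\lambda)$ consecutive lookups, for which we take $W'\asymp W$ and $L'\asymp L/\lambda$.

Suppose instead that $W\ge\lambda^C$ and $L\log W\ge C\lambda$. A layer of $cW$ gates extracts $c\log W$ digits of each coordinate. Thus depth $O(\lambda/\log W)$ extracts all the required digits, which we carry along. We run the lookups in parallel with $W'\asymp W/\lambda$ and $L'\asymp L$. The parity takes two layers of $O(\lambda)$ gates. Finally, $\widetilde G_m$ is a linear combination of $O(\lambda^{s+1})$ products of bits, and each product is one gate.

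In both cases $(W'L')^2\asymp V/\lambda^2$, which permits our choice of $K$. With suitable constants, the whole network has width at most $W/4$ and depth at most $L-1$. Lemma 3 completes the proof. ∎

### A.3 PROOF OF THEOREM 3

**Part (i).** The first term is (3). Along a line, each hidden layer cuts each existing linear piece into at most $W+1$ pieces. A member therefore has at most $P_+$ pieces, and an ensemble has at most $MP_+$.

The best affine approximation to $t^2$ on an interval of length $h$ has squared $L^2$ error $h^5/180$. Convexity, applied on each line parallel to the first axis, gives the second term for the target $cx_1^2$.

For the third term, apply Lemma 2 to the members of $\mathcal N(W,L)$ bounded by $B=1+\delta$, with $P=P_+$ and $p=CV\log V$. Here $p\log(2BpP)\le CV^2$.

**Part (ii).** We need two lemmas. A *packet* is a function $e^{\mathrm i\pi\omega t(x)}\mathbb 1\{0\le t(x)<1\}$ with $t$ affine. We call $|\omega|$ its frequency and $\{x\in Q:0\le t(x)<1\}$ its slab.

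**Lemma 4.** *Let $1\le R\le N$ and $\ell=R/N$. Let $F=\sum_{N\le|k|_\infty<2N}c_ke^{\mathrm i\pi k\cdot x}$, where $k\in\mathbb Z^d$ and $\sum|c_k|^2\le1$. On $Q$, the function $F$ is an absolutely convergent sum $\sum_ab_a\psi_a$ of packets with frequency at most $R$ and slab volume at most $\ell$. For every $0<p<2$,*

$$\sum_a\big(\sqrt\ell\,|b_a|\big)^p\le C_pN^{d(1-p/2)}.$$

*Proof.* Splitting $F$ into $d$ parts, we may assume that $N\le|k_1|<2N$. Write $x=(x_1,x')$ and $F=\sum_{k_1}e^{\mathrm i\pi k_1x_1}F_{k_1}(x')$. Fix $\chi\in C_c^\infty((-1/2,3/2))$ equal to 1 on $[0,1]$.

Multiply $F_{k_1}$ by $\prod_{i\ge2}\chi(x_i)$, and expand the product in a Fourier series of period $4N/|k_1|\in(2,4]$. On the unit cube this gives

$$F_{k_1}(x')=\sum_{\nu\in\mathbb Z^{d-1}}e_{k_1,\nu}\,e^{\mathrm i\pi k_1\nu\cdot x'/(2N)}.$$

Derivatives of order $i$ of the product have $L^2$ norm at most $C_iN^i(\sum_{k'}|c_{k_1,k'}|^2)^{1/2}$. With $\eta_\nu^2=\sum_{k_1}|e_{k_1,\nu}|^2$, Parseval therefore gives

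$$\sum_\nu(1+|\nu|/N)^r\eta_\nu^2\le C_r\quad\text{for every }r\ge0.\tag{6}$$

Because the period was matched to $k_1$, the terms group into ridge functions:

$$F(x)=\sum_\nu h_\nu(y_\nu(x)),\qquad y_\nu(x)=x_1+\frac{\nu\cdot x'}{2N},\qquad h_\nu(y)=\sum_{k_1}e_{k_1,\nu}e^{\mathrm i\pi k_1y}.$$

When $d=1$, this sum has a single term.

Cover $y_\nu(Q)$ by at most $C(1+|\nu|/N)/\ell$ intervals $[j\ell,(j+1)\ell)$. Their preimages in $Q$ have volume at most $\ell$, since $\partial y_\nu/\partial x_1=1$. On $(-1/2,3/2)$, expand

$$\chi(t)h_\nu(\ell(j+t))=\sum_{l\in\mathbb Z}b_{\nu,j,l}\,e^{\mathrm i\pi lt}.$$

The function $h_\nu$ has period 2 and degree below $2N$, and the enlarged intervals have bounded overlap. Hence

$$\ell\sum_j\int_{-1/2}^{3/2}\big|\ell^ih_\nu^{(i)}(\ell(j+t))\big|^2dt\le C_i(1+|\nu|/N)R^{2i}\eta_\nu^2.$$

Put $\rho=(1+|\nu|/N)(1+|l|/R)$. Leibniz's rule, Parseval and (6) give $\sum\rho^r\ell|b_{\nu,j,l}|^2\le C_r$ for every $r$.

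Cut the interval $0\le t<1$ of each term into $\lceil1+|l|/R\rceil$ equal parts. After rescaling $t$ and absorbing a phase into the coefficient, each part is a packet of frequency at most $R$. The resulting family satisfies

$$\sum_a\rho_a^r\,\ell|b_a|^2\le C_r\ \text{ for every }r,\qquad\sum_a\rho_a^{-(d+3)}\le CN^{d-1}\ell^{-1}R=CN^d.$$

Hölder's inequality with $r=(d+3)(2-p)/p$ proves the bound. The case $p=1$ gives absolute convergence. ∎

For an integer $D\ge1$ and $\zeta\in\mathbb R$, define

$$I_{D,\zeta}(t)=e^{\mathrm i\pi t}\sum_{m\in\mathbb Z}(1+2Dm)^{-2}e^{2\pi\mathrm imD(t-\zeta)},\qquad\text{so that }|I_{D,\zeta}|\le3.$$

**Lemma 5.** *(a) Let $n\ge1$, let $U$ be uniform on $[0,1]$, and put $\zeta_j=(j+U)/(nD)$. The average $n^{-1}\sum_{j=0}^{n-1}I_{D,\zeta_j}(t)$ has expectation $e^{\mathrm i\pi t}$ and is always within $4(nD)^{-2}$ of it.*

*(b) Let $q\ge2$ and $r\ge1$ be integers. Let $S$ be a slab or $Q$, and let $t$ be an affine function whose range on $S$ has length at most $(q^r-2)/D$. For $b\in\mathbb C$, the function $\operatorname{Re}\big(bI_{D,\zeta}(t(x))\big)\mathbb 1_S(x)$ is a gated network of width $Cq$ and depth $r+2$.*

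*Proof.* (a) Averaging over $j$ removes the terms with $n\nmid m$. The remaining terms with $m\ne0$ have mean zero, and their absolute values sum to at most $2\sum_{i\ge1}(2Dni-1)^{-2}\le4(nD)^{-2}$.

(b) Put $\tau=D(t-\zeta)$. The linear interpolant of $e^{\mathrm i\pi t}$ at the nodes $\zeta+\mathbb Z/D$, divided by $e^{\mathrm i\pi t}$, is the periodization of $(1-|\tau|)_+e^{-\mathrm i\pi\tau/D}$. Its $m$th Fourier coefficient is

$$\frac{\sin^2(\pi/(2D))}{(\pi/(2D)+\pi m)^2},$$

which is proportional to $(1+2Dm)^{-2}$. So $I_{D,\zeta}$ is a constant multiple of this interpolant. After shifting $\tau$ by an integer, it suffices to compute the linear interpolant of $e^{\mathrm i\theta\tau}$ at the integers, for $\theta=\pi/D$ and $0\le\tau<q^r$.

Let $\tau_j=\tau\bmod q^{r-j}$, $z_j=e^{\mathrm i\theta(\tau-\tau_j)}$ and $y_j=\tau_jz_j$, so that $z_0=1$ and $y_0=\tau$. With $h=q^{r-j-1}$ and the digit $\kappa_j=\lfloor\tau_j/h\rfloor$,

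$$\tau_{j+1}=\tau_j-h\kappa_j,\qquad z_{j+1}=e^{\mathrm i\theta h\kappa_j}z_j,\qquad y_{j+1}=e^{\mathrm i\theta h\kappa_j}(y_j-h\kappa_jz_j).$$

Layer $j+1$ carries $\tau_j$ and computes the gates $\mathbb 1\{\tau_j\ge ih\}$ for $1\le i<q$. Then $\tau_{j+1}$ and the indicators $\mathbb 1\{\kappa_j=i\}$ are affine functions of that layer. Layer $j+2$ uses (2) to multiply these indicators by the four real coordinates of $(z_j,y_j)$. By induction, $(z_{j+1},y_{j+1})$ is an affine function of layer $j+2$.

The interpolant equals $z_r+(e^{\mathrm i\theta}-1)y_r$. Layer $r+2$ multiplies the required real part by $\mathbb 1_S$, which is computed in the first layer and carried along. ∎

*Step 1: decomposition.* Extend $f$ to a function of period 2 in each coordinate with Hölder norm at most $C$. By Jackson's theorem, its Fourier coefficients satisfy

$$\sum_{|k|_\infty\ge N}|c_k|^2\le CN^{-2\beta}.$$

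Let $N_0$ be a large dyadic constant, and let $f_{\rm low}$ be the part of the series with $|k|_\infty<N_0$. Since $\beta>d/2$, we have $\|f-f_{\rm low}\|_\infty\le CN_0^{d/2-\beta}\le\delta/8$.

Set $q=\lfloor cW\rfloor$ and $P=q^{L-3}-2$. We choose $c$ so that $(2N_0)^d+1$ networks from Lemma 5(b), with $r=L-3$, fit side by side in width $W/4$. Apply Lemma 4, after rescaling, to each dyadic shell with $N_0\le N\le N_1$, using these parameters:

| Regime | $R$ | $D$ | $N_1$ |
|---|---|---|---|
| $\beta<(d+1)/2$ | $\min\{N,P\}$ | $1$ | $\min\{M^{1/d},c'P^{1/(d+1-2\beta)}\}$ |
| $\beta>(d+1)/2$ | $1$ | $P$ | $M^{1/d}$ |

In both regimes $RD\le P$. The omitted shells have total $L^2$ norm at most $CN_1^{-\beta}$, which is within the claimed bound.

Write the retained shells together as $\sum_ab_a\psi_a$, discarding zero terms. Put $y_a=\sqrt\ell\,|b_a|$, with $\ell$ taken from the shell of $a$. Then

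$$\sum_{a\text{ in shell }N}y_a^p\le C_pN^{d-p(\beta+d/2)}.\tag{7}$$

Taking $p=1$ gives $\sum_a|b_a|\le C\sum_NN^{d/2-\beta}(N/R)^{1/2}$. In the first regime this is at most

$$CN_0^{d/2-\beta}+CN_1^{(d+1)/2-\beta}P^{-1/2},$$

and in the second it is at most $CN_0^{(d+1)/2-\beta}$. Choosing $N_0$ large and $c'$ small makes $\sum_a|b_a|\le\delta/48$.

*Step 2: allocating members.* Put

$$S=\sum_ay_a^{2/5},\qquad T=M^{-\beta/d-1/2},\qquad p_0=\frac d{2\beta+d},\qquad\mu_a=\frac{My_a^{2/5}}S+\Big(\frac{y_a}T\Big)^{p_0}.$$

By (7), $\sum_ay_a^{p_0}\le C\sqrt M$. Since $T^{-p_0}=\sqrt M$, it follows that $\sum_a\mu_a\le CM$. Also by (7), $S^5$ is at most $CM^{4-2\beta/d}$, $C\log^5(2M)$ or $C$, according as $\beta<2d$, $\beta=2d$ or $\beta>2d$.

Randomize the packets independently as follows.

- If $\mu_a\ge1$, replace the exponential in $\psi_a$ by the average in Lemma 5(a) with $n=\lceil\mu_a\rceil$.
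- If $\mu_a<1$, make this replacement with $n=1$, keep the result with probability $\mu_a$, and divide it by $\mu_a$.

Both replacements are unbiased, so the expected squared errors add. Packets of the first kind contribute at most

$$16\sum_ay_a^2(\mu_aD)^{-4}\le16S^5(MD)^{-4}.$$

Packets of the second kind have $y_a<T$. As $p_0\le1$, they contribute at most

$$9\sum_{\mu_a<1}\frac{y_a^2}{\mu_a}\le9T^2\sum_a\Big(\frac{y_a}T\Big)^{p_0}\le CM^{-2\beta/d}.$$

Because $D=P$ when $\beta\ge2d$, both contributions are within the square of the claimed bound.

The real part of the random sum has the form $\sum_i\gamma_i\phi_i$, where $\gamma_i>0$, $|\phi_i|\le1$, and each $\phi_i$ is covered by Lemma 5(b). The expected number of terms is at most $CM$. The sum $A=\sum_i\gamma_i$ has expectation at most $3\sum_a|b_a|$. By Markov's inequality, in some realization the squared error, the number of terms and $A$ are all at most four times their expectations. Fix this realization, for which $A\le\delta/4$.

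*Step 3: the ensemble.* Let $D_0=\lfloor P/(dN_0)\rfloor$ and

$$H_j(x)=\operatorname{Re}\sum_{|k|_\infty<N_0}c_k\,I_{D_0,\,j/(MD_0)}(k\cdot x),\qquad0\le j<M.$$

By Lemma 5(a), each $H_j$ is uniformly within $CP^{-2}\le\delta/8$ of $f_{\rm low}$. Their average is within $C(MP)^{-2}$ of it.

Couple the uniform distribution of $j$ with the distribution $(\gamma_i/A)$ by laying both along $[0,1]$. This coupling is supported on at most $CM$ pairs. Use its probabilities as weights for the members $H_j+A\phi_i$, or use the $H_j$ alone if $A=0$. The ensemble equals

$$\frac1M\sum_jH_j+\sum_i\gamma_i\phi_i,$$

and so it has the claimed error. Every member is within $\delta/2$ of $f$ and is a gated network of width at most $W/4$ and depth $L-1$.

Apply Lemma 3, note that $P\ge P_-$ after decreasing $c$, and replace $M$ by $\lfloor M/C\rfloor$. For $M<C$, a single network from (F1) suffices. ∎

**Remark.** Taking $R=D=D_0=1$ makes every term a piecewise linear ridge function with boundedly many knots and jumps. The approximant is then an $L^2$ limit of one-hidden-layer ReLU networks with $O(M)$ units. Its error is $O(M^{-\beta/d})$ for $(d+1)/2<\beta<2d$. For $d\ge2$ this includes smoothness above $(d+3)/2$, a range that Mao et al. (2024) list as open.

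### A.4 PROOF OF THEOREM 1

All $o(1)$ terms are uniform in $M$ as $\min\{W,L\}\to\infty$. Since $\Lambda\to0$ uniformly, constants can be absorbed into the exponent. Each of $P_-$, $P_+$ and $V^2P_+$ equals $W^{L(1+o(1))}$, and $\lambda=(MV)^{o(1)}$. Theorem 3(i) and (4) therefore give the lower bound.

For the upper bound, put $\omega=\log\min\{W,L\}$. First let $M\le V^\omega$, so that $\lambda\le8\log W\log L$. If $L\ge W$, then eventually $L\ge C\lambda$. If $W>L$, then eventually $W\ge\lambda^C$ and $L\log W\ge C\lambda$. Moreover $\lambda=V^{o(1)}$. Thus Condition 1 holds, and Theorem 2 gives the bound.

Now let $M>V^\omega$. If $\beta<d/2$, use only $\lfloor V^\omega\rfloor$ members, for which the floor already dominates. If $\beta>d/2$, then $V=M^{o(1)}$, and Theorem 3(ii) gives the bound. The case $M=\infty$ follows by letting $M\to\infty$. ∎

### A.5 PROOF OF THEOREM 4

Part (ii) follows from Theorem 3 with $W$ and $L$ fixed.

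For (i), tame architectures are definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, a definable family of sets has finite VC dimension. A definable family of subsets of the line also has a uniformly bounded number of components (van den Dries, 1998, Chapters 3 and 5; see Macintyre & Sontag, 1993, for networks). Hence Lemma 2 applies to any uniformly bounded family of scalar multiples of members of a finite pool.

Fix a pool and an integer $B$. Let $\mathcal K$ be the $L^2$-closed convex hull of the functions $\pm g$, where $g$ ranges over the members bounded by $B$. Its intersection with the Hölder space is closed, convex and symmetric. If this intersection had an interior point, it would contain $r\mathcal H^\beta$ for some $r\in(0,1]$. That would contradict Lemma 2 for the class $\{\pm g/r\}$, so the intersection is nowhere dense.

Treating numerical constants as parameters, there are countably many pools and bounds $B$. The union of the corresponding sets is therefore meagre. ∎

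### A.6 PROOF OF THEOREM 5

**Upper bounds.** Let $v_n=n^{d/(2\beta+d)}$. Choose $W'\le W$ and $L'\le L$, both at least $C\log n$, with $V'=(W'L')^2\asymp\min\{V,v_n\}$. Put $M=\lceil v_n/V'\rceil$. Then $\log(MW'L')\le2\log n$, and Condition 1 holds with $\delta=1$.

Minimize the training loss, to within $1/n$, over ensembles of $M$ members of $\mathcal N(W',L')$ bounded by 2. By (F2) and (F3),

$$\mathbb E\|\widehat F-f_0\|^2\le2\,\mathcal E_1(M,W',L')^2+\frac{CMV'\log^2n}n.$$

Since $MV'\asymp v_n$, Theorem 2 gives the first rate. For the second, take $M=1$, use (F1), and choose the approximate minimizer to be no worse than zero.

**Lower bounds.** Take $Y\in\{-1,1\}$ with conditional mean $f_0$. Consider the bump functions of Lemma 1 with $N\asymp n^{1/(2\beta+d)}$ and amplitude $a=cN^{-\beta}$. Neighbouring sign vectors give sample distributions with Kullback–Leibler divergence at most $Cna^2N^{-d}\le1/2$. Assouad's lemma gives the usual lower bound $cn^{-2\beta/(2\beta+d)}$ for every estimator.

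This bound dominates both terms in $V$ when $V>n$, so assume $V\le n$. Members bounded by 2 are within 3 of the target. Thus (4) with $\delta=3$ completes the proof of the first rate.

For the second rate, take $k=\lceil6/c_0^2\rceil$, and let $f_0$ be the function from Lemma 1. Individual fitting means that $\widehat{\mathcal L}(g_m)\le\widehat{\mathcal L}(0)$ for all $m$. Also $\mathbb E[\widehat{\mathcal L}(0)-\widehat{\mathcal L}(f_0)]=\|f_0\|^2\le a_k^2$. Applying (F3) to single networks gives

$$\mathbb E\sum_mw_m\|g_m-f_0\|^2\le2a_k^2+\frac{CV\log^2n}n.$$

If the last term is at most $a_k^2$, then (1) gives

$$\mathbb E\|\widehat F-f_0\|^2\ge c_0^2a_k^2/2\ge c(V\log V)^{-2\beta/d}.$$

Otherwise $V^{1+2\beta/d}\ge cn/\log^Cn$. In that case $V^{-2\beta/d}\le Cn^{-2\beta/(2\beta+d)}\log^Cn$, and the bound from Assouad's lemma suffices. ∎

## B FUTURE WORK

We do not determine the floor at $\beta=d/2$ or $\beta=(d+1)/2$. Theorem 2 leaves logarithmic gaps, and Theorem 3 leaves a constant-factor gap in the base of the exponential. Our constructions use unrestricted parameters, and we give no efficient algorithm for joint least squares. Finally, Theorem 5 is a worst-case statement whose hardest target depends on the member size. It remains to describe the particular targets on which individually fitted ensembles do improve the rate.
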